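\documentclass[final,3p]{elsarticle}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\N{\mathbb{N}}
\newcommand\Cs{\mathcal{C}}
\DeclareMathOperator{\Bd}{bd}
\DeclareMathOperator{\Iso}{iso}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Trace Sampling Theorem for Polynomial Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A trace is a discrete word that lists, in order, the regions visited by a continuous path. Selvaratnam, Cantoni, Davoren and Shames showed how to sample a polynomial path to obtain a trace, when the regions are given by finitely many non-strict polynomial inequalities. It suffices that the sample points separate the roots in $[0,1]$ of an associated univariate polynomial, and include those that are repeated. Their proof passes through a topological criterion and a classification of isolated points. We prove the same theorem, under the same hypotheses, in two paragraphs that use only the factor theorem and the intermediate value theorem. Short proofs are also given of the topological criterion itself, and of the correctness of their \textsc{PolyTrace} algorithm. The latter is for rational input, with exact root existence tests and with zero polynomials omitted from the root separation bounds.
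\end{abstract}

\end{frontmatter}

\section{Introduction}

Whether a finite or ultimately periodic word satisfies a formula of linear temporal logic (LTL) can be decided efficiently~\cite{markey}. To apply such methods to a continuous-time signal, one needs a word that misses none of its transitions between regions. Following Wongpiromsarn, Topcu and Lamperski~\cite{wongpiromsarn}, such a word is called a \emph{trace}. Sampling at a high rate need not produce one, since a signal may occupy a region for a single instant.

Selvaratnam, Cantoni, Davoren and Shames~\cite{scds} solve this problem for polynomial paths and semi-algebraic regions. They collect the times at which the path may cross a boundary as the roots of one polynomial $P$. Their main result~\cite[Theorem 2]{scds} says that a trace is obtained if the samples separate the roots of $P$ and include its repeated roots.\footnote{Results of \cite{scds} are numbered as in the arXiv version. Theorems 1--3 below correspond to Theorems 1--3 there.} The proof in \cite{scds}, which is the only one we know of, studies the level sets of the observed signal. It bounds their boundaries, sorts their isolated points into three types, relates these types to the square-free part of $P$, and then invokes a general topological criterion. Fifteen preceding results take part: Propositions 1--5, Lemmas 1--6, Corollaries 5--7 and Theorem 1.

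Much of that work arises because a level set is an intersection of many sets, one for each atomic proposition. We avoid forming these intersections. Instead, we fix two consecutive sample points and follow the propositions individually. A root of $P$ strictly between the two points must be simple, so at most one proposition changes there. That proposition is true on exactly one side of the root, and also at the root. The observation at the root therefore repeats one that has been sampled. No boundaries, isolated points or square-free parts are needed, and the only lemma is an instance of the intermediate value theorem.

The tools are classical. That polynomials keep their signs between roots is the basis of cylindrical algebraic decomposition~\cite{collins}; the univariate case is explained in \cite[Section 5.1]{matousek} and \cite[Section 2]{li}. In that method every root is a sample point. Likewise, the traces of piecewise linear executions in \cite[Section II-C]{blondin} have a sample at every transition. The insight that simple roots can be skipped belongs to \cite{scds}, as do the three theorems and the algorithm below. Our contribution is the direct proof of the main theorem, together with shorter accounts of the other two. We do not revisit the logical semantics or the complexity estimates of \cite{scds}.

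\emph{Overview:} Sections \ref{sec:prelim} and \ref{sec:problem} fix notation and define traces. Section \ref{sec:general} proves the topological criterion, for completeness only; nothing later depends on it. The main result is Theorem \ref{thm:main} in Section \ref{sec:poly}. Section \ref{sec:alg} deduces the correctness of \textsc{PolyTrace} for rational input and exact root existence tests. The examples of Section \ref{sec:examples} show that neither sampling condition can be dropped, and that the root existence test proposed in \cite{scds} has to be replaced by an exact one. Section \ref{sec:conclusion} concludes, and the appendix verifies a subroutine of the algorithm.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}
We write $\N := \{0,1,\dots\}$, and $\subset$ denotes non-strict inclusion. For $R \subset S \subset \R$, the boundary of $R$ relative to $S$ is $\Bd(R \mid S)$, and the set of isolated points of $R$ is $\Iso(R)$. These two notions appear only in Section \ref{sec:general}. Every function is regarded as constant on the empty interval.

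\subsection{Algebra}
Let $p \in \R[s]$ be non-zero. By the factor theorem, $c$ is a root of $p$ iff $p = (s-c)q$ for some $q \in \R[s]$, and then $p'(c) = q(c)$. The root is \emph{simple} if $q(c) \neq 0$, and \emph{repeated} otherwise. Thus $c$ is a repeated root iff $(s-c)^2$ divides $p$. Since $s-c$ divides $\gcd(p,p')$ iff it divides both $p$ and $p'$, the repeated roots of $p$ are exactly the roots of $\gcd(p,p')$.

\section{Problem formulation} \label{sec:problem}

Let $S$ be $[0,1]$ or $[0,\infty)$, and let $A$ be a finite set. A continuous map $r:S \to X$ into a state space, together with an observation map $h:X \to A$, gives an observed signal $z = h \circ r$.

\begin{definition}[Sampling function]
A \emph{sampling function} for $[0,1]$ is a strictly increasing $\sigma:\{0,\dots,K\} \to [0,1]$ with $\sigma(0)=0$ and $\sigma(K)=1$. One for $[0,\infty)$ is a strictly increasing, unbounded $\sigma:\N \to [0,\infty)$ with $\sigma(0)=0$. The values of $\sigma$ are its \emph{checkpoints}, and the closed intervals $[\sigma(k),\sigma(k+1)]$ are its \emph{steps}.
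\end{definition}

\begin{definition}[Trace] \label{def:trace}
A word is a \emph{trace} of $z:S \to A$ iff it equals $z \circ \sigma$ for a sampling function $\sigma$ for $S$, each of whose steps $[a,b]$ contains a point $c$ such that
\begin{enumerate}[label=(T\arabic*)]
\item $z$ is constant on $[a,c)$ and constant on $(c,b]$; \label{T1}
\item $z(c) \in \{z(a),z(b)\}$. \label{T2}
\end{enumerate}
\end{definition}

This is \cite[Definition 19]{scds}, with $c$ in place of $s_k^*$. Note that \ref{T2} is automatic when $c \in \{a,b\}$. The problem is to find conditions on $\sigma$ under which $z \circ \sigma$ is a trace.

\section{Sampling general signals} \label{sec:general}

\begin{theorem} \label{thm:top}
Let $z:S \to A$, and put
\[
\Gamma := \bigcup_{\alpha \in A} \Bd\big(z^{-1}\{\alpha\} \mid S\big), \qquad
\Theta := \bigcup_{\alpha \in A} \Iso\big(z^{-1}\{\alpha\}\big).
\]
Let $\sigma$ be a sampling function for $S$. If every point of $\Theta$ is a checkpoint, and every step contains at most one point of $\Gamma$, then $z \circ \sigma$ is a trace of $z$.
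\end{theorem}

Taking $z = h \circ r$ gives \cite[Theorem 1]{scds}. The argument is a condensed form of the one given there.

\begin{proof}
A point outside $\Gamma$ is interior, relative to $S$, to its own level set. So $z$ is locally constant, and hence constant, on any subinterval of $S$ that avoids $\Gamma$. Given a step $[a,b]$, let $c$ be its point of $\Gamma$, or let $c := a$ if it has none. Then \ref{T1} holds. If \ref{T2} failed, then $a<c<b$, and $c$ would be the only point of $(a,b)$ at which $z$ takes the value $z(c)$. Then $c \in \Theta$ would be a checkpoint strictly between two consecutive ones, which is impossible.
\end{proof}

\section{Sampling polynomial paths} \label{sec:poly}

\subsection{Assumptions and sign invariance}

\begin{assumption}[Polynomial data] \label{ass:poly}
The path $r$ is the restriction to $[0,1]$ of some $\rho \in \R[s]^n$. The atomic propositions are labelled $1,\dots,M$, and $h(x) := \{ i \mid g_i(x) \leq 0 \}$, where $g_1,\dots,g_M \in \R[x_1,\dots,x_n]$.
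\end{assumption}

From now on, $p_i := g_i \circ \rho \in \R[s]$ and $z := h \circ r$, so that
\[
z(s) = \{ i \mid p_i(s) \leq 0 \}, \qquad s \in [0,1].
\]
Proposition $i$ is \emph{true} at $s$ iff $i \in z(s)$. Define
\[
\Cs := \{ i \mid p_i \text{ is not the zero polynomial, and has a root in } [0,1] \}.
\]

\begin{lemma}[Sign invariance] \label{lem:sign}
Under Assumption \ref{ass:poly}, let $I \subset [0,1]$ be an interval. Proposition $i$ has constant truth value on $I$ unless $i \in \Cs$ and $p_i$ has a root in $I$.
\end{lemma}
\begin{proof}
If $p_i(u) \leq 0 < p_i(v)$ for some $u,v \in I$, then $p_i \neq 0$, and $p_i$ has a root in $I$ by the intermediate value theorem.
\end{proof}

\subsection{Root conditions on sampling functions}

\begin{theorem} \label{thm:main}
Under Assumption \ref{ass:poly}, let $P \in \R[s]$ be any non-zero multiple of $\prod_{i \in \Cs} p_i$, and let $V := \gcd(P,P')$. Let $\sigma$ be a sampling function for $[0,1]$ such that
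\begin{enumerate}[label=(\roman*)]
\item every root of $V$ in $[0,1]$ is a checkpoint; \label{c:repeated}
\item every step contains at most one root of $P$, not counting multiplicity. \label{c:separate}
\end{enumerate}
Then $h \circ r \circ \sigma$ is a trace of $h \circ r$.
\end{theorem}

This is \cite[Theorem 2]{scds} in full. The coefficients are arbitrary reals, the $p_i$ may share roots or vanish identically, and $P$ may have extra factors. An empty product is $1$. In the proof, Condition \ref{c:separate} leaves one point in each step at which $z$ can change, and Condition \ref{c:repeated} ensures that its value there is not missed.

\begin{proof}
Fix a step $[a,b]$. Let $c$ be the root of $P$ in $[a,b]$, or let $c := a$ if there is none. Each $p_i$ with $i \in \Cs$ divides $P$, so it has no root in $[a,b] \setminus \{c\}$. Lemma \ref{lem:sign} therefore gives \ref{T1}. It remains to prove \ref{T2} when $a<c<b$.

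In that case $c$ is not a checkpoint, so by \ref{c:repeated} it is a simple root of $P$. Hence at most one $p_i$ with $i \in \Cs$ vanishes at $c$, and by Lemma \ref{lem:sign} all other propositions have constant truth value on $[a,b]$. If there is no such $p_i$, then $z(c)=z(a)$. If there is, write $p_i = (s-c)q$. The only root of $P$ in $[a,b]$ is the simple root $c$, so $q$ has no root in $[a,b]$ and keeps one sign there. If $q>0$, then proposition $i$ is true at both $a$ and $c$, so $z(c)=z(a)$. If $q<0$, then it is true at both $c$ and $b$, so $z(c)=z(b)$.
\end{proof}

\section{Algorithmic implementation} \label{sec:alg}

\subsection{The \textsc{PolyTrace} algorithm}

Suppose that $\rho$ and the $g_i$ have rational coefficients. Multiplying each $p_i$ by a positive integer, we may take $p_i \in \Z[s]$. The algorithm \textsc{PolyTrace}~\cite[Algorithm 1]{scds} has the following stages.

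\begin{enumerate}[label=\arabic*),ref=\arabic*]
\item Determine $\Cs$, and form $P := \prod_{i \in \Cs} p_i$ and $V := \gcd(P,P')$. \label{s:P}
\item Isolate the roots $c_1<\dots<c_J$ of $P$ in $(0,1)$. That is, find intervals $I_j \subset (0,1)$ with rational endpoints, each open or a singleton, such that $c_j$ is the only root in $I_j$ and $\sup I_j \leq \inf I_{j+1}$ for $j<J$. \label{s:isolate}
\item Form the sets $E_j := \{ i \mid p_i \text{ has a root in } I_j \}$. \label{s:E}
\item Adjust the endpoints of the $I_j$ to rationals $a_j,b_j$ satisfying \label{s:adjust}
\begin{equation} \label{eq:strict}
0 \leq a_1<c_1<b_1 \leq a_2<\dots \leq a_J<c_J<b_J \leq 1, \qquad P(a_j)P(b_j) \neq 0 \text{ for all } j.
\end{equation}
\item If $J=0$, return $z(0),z(\tfrac12),z(1)$. Otherwise return
\[
z(0),\ z(a_1),\ \big[z(a_1) \cup E_1\big],\ \dots,\ z(a_J),\ \big[z(a_J) \cup E_J\big],\ z(b_J),\ z(1),
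\]
where the bracketed letters are included iff $\deg V>0$.
\end{enumerate}

Stage \ref{s:isolate} applies any root isolation algorithm to $P/V$. This has the same roots as $P$, because a root of multiplicity $m$ in $P$ has multiplicity $m-1$ in $V$. The root existence tests in Stages \ref{s:P} and \ref{s:E} can be performed exactly with Sturm sequences~\cite[Chapter 2]{bpr}. The procedure of \cite{scds} for Stage \ref{s:adjust} uses root separation bounds, from which any zero $p_i$ must be omitted. The appendix states it with this proviso and checks that it achieves \eqref{eq:strict}.

\subsection{Correctness}

\begin{theorem} \label{thm:alg}
Let Assumption \ref{ass:poly} hold with rational coefficients. Then \textsc{PolyTrace}, as described above and with exact root existence tests, returns a trace of $h \circ r$.
\end{theorem}

The proof recognises the output as a list of values of $z$, and applies Theorem \ref{thm:main}. The identity \eqref{eq:isolation} obtained on the way is the content of the Isolation Lemma~\cite[Lemma 7]{scds}.

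\begin{proof}
If $J=0$, the checkpoints $0,\frac12,1$ satisfy both conditions of Theorem \ref{thm:main}. Let $J \geq 1$. Every root in $[0,1]$ of a non-zero $p_i$ is a root of $P$. Hence $p_i(c_j)=0$ for $i \in E_j$, while for $i \notin E_j$ the polynomial $p_i$ has no root in $[a_j,c_j]$. By Lemma \ref{lem:sign},
\begin{equation} \label{eq:isolation}
z(c_j) = z(a_j) \cup E_j .
\end{equation}
The output thus consists of the values of $z$ at
\begin{equation} \label{eq:list}
0,\ a_1,\ [c_1],\ \dots,\ a_J,\ [c_J],\ b_J,\ 1 .
\end{equation}
If $a_1=0$, then $P$ has no root in $[0,c_1)$, so replacing $a_1$ by $c_1/2$ changes no letter, again by Lemma \ref{lem:sign}. Likewise, if $b_J=1$, replace it by $(c_J+1)/2$. Now \eqref{eq:list} is strictly increasing, and defines a sampling function.

The roots of $P$ in $[0,1]$ are among $0,c_1,\dots,c_J,1$. Any two of these points have one of the checkpoints $a_1,\dots,a_J,b_J$ strictly between them, which gives \ref{c:separate}. If $\deg V>0$, they are all checkpoints, and otherwise $V$ has no roots. This gives \ref{c:repeated}.
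\end{proof}

\section{Examples} \label{sec:examples}

Take $n=1$ and $\rho(s)=s$, so that the $p_i$ can be chosen freely. By Definition \ref{def:trace}, the letters occurring in a trace of $z$ are exactly the values of $z$.

\subsection{The sampling conditions}
Let $M=1$ and $P=p_1$, and sample only at $0$ and $1$. For $p_1=(2s-1)^2$, Condition \ref{c:separate} holds but \ref{c:repeated} fails, and the word $\emptyset,\emptyset$ misses $z(\frac12)=\{1\}$. For $p_1=s(1-s)$, Condition \ref{c:repeated} holds but \ref{c:separate} fails, and the word $\{1\},\{1\}$ misses $z(\frac12)=\emptyset$. So neither condition can be dropped from Theorem \ref{thm:main}.

\subsection{The root existence test}
The test proposed in \cite[Section 6.2]{scds} reports a root of $p$ in $(a,b)$ whenever
\[
(s+1)^{\deg p}\, p\Big(\frac{as+b}{s+1}\Big)
\]
has coefficients of both signs. It never misses a root, but it can report one that does not exist. The polynomial $p_2=3s^2-3s+1$ is positive on $\R$, yet its transform for $(0,1)$ is $s^2-s+1$.

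This can affect the output. With $p_1=(2s-1)^2$ and this $p_2$, we have $\deg V>0$, and $I_1=(0,1)$ is an admissible result of Stage \ref{s:isolate}. The test then puts $2$ into $E_1$, and hence into an output letter, although proposition $2$ is never true. This is why Theorem \ref{thm:alg} asks for exact tests, which the proof of \cite[Theorem 3]{scds} also presupposes. Theorems \ref{thm:top} and \ref{thm:main} do not involve the test.

\section{Conclusion} \label{sec:conclusion}

For a polynomial path observed through finitely many non-strict polynomial inequalities, the sampling theorem of \cite{scds} reduces to two facts. Nothing changes between roots of $P$, and at a simple root at most one proposition changes, agreeing there with its value on one side. The topological criterion remains available for general signals, but the polynomial theorem and the algorithm built on it are independent of that criterion.

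\begin{thebibliography}{10}

\bibitem{markey}
N. Markey and P. Schnoebelen, ``Model checking a path,'' in \emph{CONCUR 2003}, LNCS 2761, pp. 251--265, Springer, 2003.

\bibitem{wongpiromsarn}
T. Wongpiromsarn, U. Topcu, and A. Lamperski, ``Automata theory meets barrier certificates: Temporal logic verification of nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 61, 2016. arXiv:1403.3524.

\bibitem{scds}
D. Selvaratnam, M. Cantoni, J. M. Davoren, and I. Shames, ``Sampling polynomial trajectories for LTL verification,'' \emph{Theoretical Computer Science}, vol. 897, pp. 135--163, 2022. Corrected version: arXiv:2104.08980.

\bibitem{collins}
G. E. Collins, ``Quantifier elimination for real closed fields by cylindrical algebraic decomposition,'' in \emph{Automata Theory and Formal Languages}, LNCS 33, pp. 134--183, Springer, 1975.

\bibitem{matousek}
J. Matou\v{s}ek, ``Intersection graphs of segments and $\exists\R$,'' arXiv:1406.2636, 2014.

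\bibitem{li}
W. Li, G. O. Passmore, and L. C. Paulson, ``Deciding univariate polynomial problems using untrusted certificates in Isabelle/HOL,'' \emph{Journal of Automated Reasoning}, vol. 62, 2019. arXiv:1506.08238.

\bibitem{blondin}
M. Blondin, P. Offtermatt, and A. Sansfa\c{c}on-Buchanan, ``Verifying linear temporal specifications of constant-rate multi-mode systems,'' arXiv:2304.13816, 2023.

\bibitem{bpr}
S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{mignotte}
M. Mignotte, \emph{Mathematics for Computer Algebra}. Springer, 1992.

\bibitem{mahler}
K. Mahler, ``An inequality for the discriminant of a polynomial,'' \emph{Michigan Mathematical Journal}, vol. 11, pp. 257--262, 1964.

\end{thebibliography}

\appendix
\section{Moving interval endpoints off the roots}

This appendix concerns only Stage \ref{s:adjust} of \textsc{PolyTrace}, and plays no part in Theorem \ref{thm:main}. There is nothing to do if $J=0$, so let $J \geq 1$.

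Given distinct roots $u,v \in [0,1]$ of $P$, choose $i,m \in \Cs$ with $p_i(u)=p_m(v)=0$. Such indices are found in the sets $E_j \cap \Cs$, or by evaluation at $0$ or $1$. With $q := p_ip_m$ and $d := \deg q$, put
\[
\delta(u,v) := \Big( \lceil d^{3d/2} \rceil \, \|q\|_\infty^{d-1} \Big)^{-1},
\]
where the norm of a polynomial is that of its coefficient vector. Start from $a_j := \inf I_j$ and $b_j := \sup I_j$, with $b_0 := 0$ and $a_{J+1} := 1$, and proceed as follows.

\begin{enumerate}[label=\alph*)]
\item If $a_1=0$ and $P(0)=0$, set $a_1$ to $\delta(0,c_1)$.
\item For each singleton $I_j=\{c_j\}$, in increasing order of $j$:
\begin{itemize}
\item if $b_{j-1}=c_j$, set both $b_{j-1}$ and $a_j$ to $c_j-\delta(c_{j-1},c_j)$; otherwise set $a_j$ to $(b_{j-1}+c_j)/2$;
\item if $a_{j+1}=c_j$, set both $b_j$ and $a_{j+1}$ to $c_j+\delta(c_j,c_{j+1})$; otherwise set $b_j$ to $(c_j+a_{j+1})/2$.
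\end{itemize}
\item If $b_J=1$ and $P(1)=0$, set $b_J$ to $1-\delta(c_J,1)$.
\end{enumerate}

\begin{remark}
This is \cite[Algorithm 2]{scds}, applied to the $p_i$ with $i \in \Cs$. The restriction to $\Cs$ makes a difference only when some $p_i$ is the zero polynomial, for which $\delta$ would be undefined.
\end{remark}

\begin{proposition}
The resulting endpoints are rational and satisfy \eqref{eq:strict}.
\end{proposition}
\begin{proof}
Rationality is clear, since a singleton $I_j$ consists of a rational number. We first show that $\delta(u,v)<|u-v|$. For $f=\ell\prod_k(s-\alpha_k)$, the Mahler measure is $\mu(f) := |\ell|\prod_k\max\{1,|\alpha_k|\}$. It is multiplicative, is at least $1$ on non-zero integer polynomials, and satisfies Landau's inequality $\mu(f) \leq \|f\|_2$~\cite[Chapter 4]{mignotte}. By Mahler's bound~\cite{mahler}, if $f \in \Z[s]$ has degree $e \geq 2$ and no repeated complex root, then any two of its roots differ by more than $e^{-(e+2)/2}\mu(f)^{1-e}$. Let $f$ be the product of the non-constant irreducible factors of $q$ in $\Z[s]$, each taken once. Then $2 \leq e \leq d$ and $1 \leq \mu(f) \leq \mu(q) \leq \|q\|_2 \leq d\|q\|_\infty$, so
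\[
|u-v| > d^{-(d+2)/2}\big(d\|q\|_\infty\big)^{1-d} = d^{-3d/2}\|q\|_\infty^{1-d} \geq \delta(u,v).
\]

Put $c_0 := 0$ and $c_{J+1} := 1$. Initially,
\begin{equation} \label{eq:order}
c_j \leq b_j \leq a_{j+1} \leq c_{j+1}, \qquad 0 \leq j \leq J.
\end{equation}
By the bound on $\delta$, each assignment preserves \eqref{eq:order} and puts the endpoints it alters into an open gap $(c_j,c_{j+1})$, where $P$ has no roots.

It remains to see that each of $a_1,b_1,\dots,a_J,b_J$ that starts at a root is altered. If that root is $0$ or $1$, then the endpoint is $a_1$ or $b_J$, and a) or c) applies. If the root is $c_j$ with $1 \leq j \leq J$, then \eqref{eq:order} shows that the endpoint is one of $b_{j-1},a_j,b_j,a_{j+1}$, and that $a_j<c_j<b_j$ fails initially. So $I_j$ is a singleton, and the endpoint is altered no later than when b) treats $I_j$. Thus none of these endpoints finishes at a root, and \eqref{eq:order} gives \eqref{eq:strict}.
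\end{proof}

\end{document}
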